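# Solid Shadows of Unitary Orbits: When a Fixed Hamiltonian Spectrum Costs a Quantum Neural Operator Almost Nothing

Claude

*Autonomous unpublished manuscript*

**Abstract**

The outputs available to QuanONet form a linear image, or *shadow*, of the unitary orbit of its Hamiltonian. Wang, Xia, Zhong and Yan plot two three-dimensional shadows, one hollow and one solid. We ask which picture is correct for a frame of quadratic size. We first describe every shadow exactly, by extending the Hilbert–Mumford criterion from Lie algebras to arbitrary subspaces of Hermitian matrices. We then bound the holes by a computable quantity, the leverage $\kappa$ of the frame. For a Pauli Hamiltonian in dimension $p$, the shadow contains its whole convex hull scaled by $1-C\sqrt{\kappa+(\log p)^3/p}$. This covers frames of dimension proportional to $p^2$, and the order $\sqrt\kappa$ is optimal. A corresponding bound holds for every spectrum. In contrast, every spectrum has a non-solid shadow of dimension $2p-1$. Consequently, on a trunk of small leverage, measuring one qubit with a slightly larger spectral radius is as expressive as measuring any non-degenerate Hamiltonian.

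**Keywords:** Quantum Neural Operator, Unitary Orbit, Joint Numerical Range, Inverse Eigenvalue Problem

## 1 Introduction

Branch–trunk networks approximate an operator by pairing coefficients computed from the input function with features of the output coordinate. In DeepONet (Lu et al., 2021) the coefficients are unconstrained, so a fixed trunk offers a linear space of outputs.

The quantum model QuanONet of Wang, Xia, Zhong and Yan (henceforth WXZY) behaves differently. Its trunk supplies up to $p^2$ features, but its coefficients must form a matrix with a prescribed spectrum. The available outputs are therefore the shadow of a curved manifold. If this shadow has holes, a target can lie in the span of the frame, be arbitrarily small, and still be unreachable.

Figure 5 of WXZY displays both possibilities in three dimensions: a hollow sphere for $p=2$ and a filled ball for $p=4$. For larger frames they reason from the dimension of the orbit and recommend a non-degenerate spectrum. However, a dimension count cannot detect holes. This leads to our question:

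> *When is the shadow of the orbit on a frame of quadratic size solid, and how much of its convex hull does it fill?*

Our answer has four parts.

1) **An exact description.** Every shadow is a union of explicit convex sets indexed by flags (Theorem 1).

2) **Solid shadows of quadratic size.** For a Pauli Hamiltonian and a frame of leverage $\kappa\ge(\log p)^3/p$, all holes lie in a boundary layer of relative thickness $O(\sqrt\kappa)$. Theorem 2 gives the bound for every spectrum.

3) **Optimality.** The order $\sqrt\kappa$ cannot be improved, and solidity can fail in dimension $2p-1$ if leverage is unrestricted (Theorem 3). Smaller frames need no assumption on leverage (Theorem 4).

4) **Consequences for design.** Degeneracy is almost free on trunks of small leverage (Corollary 5). Such trunks include plane-wave trunks with $\Theta(p^2)$ frame functions (Proposition 6).

**Remark.** The closest earlier result known to us is that of Barvinok and Rudelson (2022), who introduced the invariant that we call leverage. They use it to find a real rank-one solution of $N$ linear matrix equations, under a condition that forces $N=O(\sqrt p)$. Our theorem concerns orbits of high rank and does not contain theirs. It allows $N=\Theta(p^2)$ and reaches nearly the whole convex relaxation.

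## 2 Related Work

### 2.1 Linear Images of Unitary Orbits

An $N$-dimensional shadow is a joint $c$-numerical range. It is convex for $N\le2$ (Westwick, 1975), and for $N=3$ when $p\ge3$ (Au-Yeung and Tsing, 1983). Convexity fails in general for $N\ge4$. Star-shapedness is known for related ranges in at most three dimensions (Lau et al., 2016), and when $p$ is large compared with both $N$ and the rank (Lau et al., 2018).

Large shadows are understood when the projection has algebraic structure. Examples are diagonals (Horn, 1954; Atiyah, 1982), partial traces (Daftuar and Hayden, 2005) and half-size corners (Halmos, 1950). The last example settles our Pauli case when the trunk leaves one qubit idle. We assume no such structure.

### 2.2 Fixed Readouts in Quantum Learning

Bashir et al. (2026) show that the observables reachable by unitary circuits form a strictly smaller set than those reachable by mixtures of circuits. These two sets are the orbit and its convex hull. Our results bound how much of this separation a given data encoding can see.

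### 2.3 Origins of the Method

The weights in Theorem 1 are Mumford's numerical weights. For subspaces arising from a reductive group, criteria of this kind belong to Kempf–Ness theory (Kempf and Ness, 1979; Georgoulas et al., 2021). Solving a moment equation by topological degree goes back to Hersch (1970) and Bourguignon et al. (1994). Our probabilistic estimate is in the spirit of Gordon's (1988) escape through a mesh. The new steps are to dispense with the group structure and to control the weights uniformly over a subspace of quadratic dimension.

## 3 Preliminaries

### 3.1 QuanONet and Its Shadow

Let $K_1$ be a compact set of input functions. QuanONet computes

$$\mathscr Q(u)(y)=\langle M(u),D(y)\rangle+b_0,\qquad M(u)=B(u)\Lambda B(u)^\dagger,\qquad D(y)=t(y)t(y)^\dagger .$$

Here $\langle A,B\rangle=\operatorname{Tr}A^\dagger B$, the vector $t(y)\in\mathbb C^p$ has unit norm, and $B(u)$ is unitary. As in the universality theorem of WXZY, $B$ may be any continuous map.

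The bias absorbs the trace of $\Lambda$. We therefore take $\Lambda\ne0$ traceless, with eigenvalues $\lambda_1\ge\dots\ge\lambda_p$, gaps $g_k=\lambda_k-\lambda_{k+1}$ and unitary orbit $\mathcal M_\Lambda$. For even $p$, write $Z=\operatorname{diag}(I_{p/2},-I_{p/2})$ for the Pauli spectrum. The convex hull of $\mathcal M_Z$ consists of all traceless Hermitian contractions.

A *frame space* is a real subspace $L$ of traceless Hermitian matrices, of dimension $N\ge1$. Its *shadow* is

$$W=P_L(\mathcal M_\Lambda),$$

where $P_L$ is the orthogonal projection. A trunk has frame space $L=\operatorname{span}_{\mathbb R}\{D(y)-I/p\}_y$. The function $\langle M,D(\cdot)\rangle$ determines $P_LM$ and is determined by it. Thus $W$ is exactly the set of available outputs, up to the bias.

### 3.2 Defect, Leverage and Width

The origin is interior to $\operatorname{conv}W$. Define the *defect*

$$\varepsilon(\Lambda,L)=\min\{\varepsilon\in[0,1):(1-\varepsilon)\operatorname{conv}W\subseteq W\},$$

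and set it to $1$ if no such $\varepsilon$ exists. We call the shadow *solid* if its defect is less than $1$. The definition asks for exact containment, which is stronger than closeness to the hull.

Let $A_1,\dots,A_N$ be an orthonormal basis of $L$, and let $G=\sum_a\gamma_aA_a$ with independent standard Gaussians $\gamma_a$. Write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms. The *leverage* and *width* of $L$ are

$$\kappa=\frac1p\Big\|\sum_aA_a^2\Big\|,\qquad w=\frac1{\sqrt p}\,\mathbb E\sup_{A\in T}\langle A,G\rangle,\qquad T=\{A\in L:\|A\|_1\le1\}.$$

Neither depends on the basis. Taking traces gives $\kappa\ge N/p^2$, with equality when $\sum_aA_a^2$ is scalar. Small leverage is therefore compatible with quadratic dimension. Throughout, $c$ and $C$ denote positive absolute constants.

## 4 Methodology

We state the results here and prove them in Appendix B.

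### 4.1 Theoretical Results

A *flag* $F$ is a chain $F_1\subset\dots\subset F_p=\mathbb C^p$ with $\dim F_k=k$. The orbit consists of the matrices

$$M(F)=\lambda_pI+\sum_{k<p}g_kP_{F_k}.$$

For traceless Hermitian $A$, define

$$\mu(A,F)=\lim_{\tau\to\infty}\langle A,M(e^{\tau A}F)\rangle .$$

Lemma 8 shows that this limit exists and computes it from the ranks of certain submatrices.

**Theorem 1 (Exact Description of the Shadow).** *For every $\Lambda$ and $L$,*

$$W=\bigcup_F\ \{X\in L:\ \langle A,X\rangle\le\mu(A,F)\text{ for all }A\in L\}.$$

Each set in this union is convex. To prove solidity, it therefore suffices to find one flag whose weights are nearly maximal in all directions of $L$. A random flag does this.

**Theorem 2 (Solid Shadows of Quadratic Size).** *For every $\Lambda$ and $L$,*

$$\varepsilon(\Lambda,L)\le\frac{Cp}{\|\Lambda\|_1}\sum_{k=1}^{p-1}g_k\min\Big\{1,\frac{wp}{\min(k,p-k)}\Big\},\qquad w\le C\sqrt{\kappa+\frac{(\log p)^3}{p}}. \tag{1}$$

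*In particular,*

$$\varepsilon(Z,L)\le C\sqrt{\kappa+(\log p)^3/p}.$$

*An equally spaced spectrum has defect at most $Cw\log(2/w)$ when $w\le1$.*

Theorem 2 can be read as an inverse eigenvalue theorem. Up to $cp^2$ linear equations of small leverage have a solution with eigenvalues exactly $\pm1$, provided they have a traceless Hermitian solution of norm at most $1-Cw$.

### 4.2 Optimality and Constraints

**Theorem 3 (Optimality).**

*(a) Let $p$ and $j$ be even, with $2\le j\le p/2$. There is a frame space with $N=j^2$ and $\kappa\le4j^2/p^2$ such that*

$$\varepsilon(Z,L)\ge\frac{j}{5p}=\frac{\sqrt N}{5p}\ge\frac{\sqrt\kappa}{10}.$$

*(b) There is a frame space with $N=2p-1$ such that $\varepsilon(\Lambda,L)=1$ for every $\Lambda$.*

Hence, for large even $p$ and $(\log p)^3/p\le\kappa_0\le1$, the largest Pauli defect among frame spaces of leverage at most $\kappa_0$ is $\Theta(\sqrt{\kappa_0})$.

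Smaller frames can be handled without any assumption on leverage. For $J=\{i_1<\dots<i_j\}$, put $\operatorname{inv}(J)=\sum_s(i_s-s)$.

**Theorem 4 (Arbitrary Frames).** *Let $X$ be traceless Hermitian with eigenvalues $x_1\ge\dots\ge x_p$. Suppose that*

$$x_1+\dots+x_{|J|}\le\sum_{i\in J}\lambda_i\qquad\text{whenever }2\operatorname{inv}(J)<N. \tag{2}$$

*Then $P_LX\in W$ for every $L$ of dimension $N$. In particular, $\varepsilon(Z,L)\le6\sqrt N/p$ whenever $N\le p/2$.*

For $N\le2$, condition (2) is ordinary majorization, and we recover Westwick's theorem. For the spectrum $(2,1,-1,-2)$ in Figure 5(b) of WXZY, every shadow of dimension at most four contains its hull scaled by $1/3$. Theorem 3(b) with $p=2$ is their hollow Figure 5(a).

### 4.3 Comparison with an Unconstrained Branch

Fix a trunk, a continuous target operator $\mathscr G$ and a Borel probability measure $\nu$ on $K_1$. Let $\mathcal E(\Lambda)$ be the infimum of

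$$\Big(\int\|\mathscr G(u)-\mathscr Q(u)\|_\infty^2\,d\nu(u)\Big)^{1/2}$$

over biases and continuous branches. Let $\mathcal E_{\rm free}(R)$ be the same infimum when $M(u)$ may be any continuous traceless Hermitian map with $\|M(u)\|\le R$.

**Corollary 5 (One Measured Qubit Suffices).** *If $\varepsilon=\varepsilon(Z,L)<1$, then*

$$\mathcal E_{\rm free}(R)\le\mathcal E(RZ)\le\mathcal E_{\rm free}((1-\varepsilon)R).$$

*In particular, $\mathcal E\big(\|\Lambda\|Z/(1-\varepsilon)\big)\le\mathcal E(\Lambda)$ for every $\Lambda$.*

## 5 Case Studies

### 5.1 Impact of the Frequency Set

**Proposition 6 (Plane-Wave Trunks).** *Let $t_j(y)=e^{\mathrm i\omega_jy}/\sqrt p$ on $[0,1]$, with distinct real frequencies. Let $\operatorname{mult}(\xi)$ count the pairs $(i,j)$ with $\omega_i-\omega_j=\xi$. Then*

$$\kappa=\max_i\frac1p\sum_{j\ne i}\frac1{\operatorname{mult}(\omega_i-\omega_j)}.$$

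*In particular, let $q\ge2$ divide $p$, and let $\theta_0,\dots,\theta_{p/q}$ be rationally independent. The frequencies $\theta_l+m\theta_0$, for $1\le l\le p/q$ and $0\le m<q$, give*

$$N+1\ge p^2/q,\qquad\kappa\le2(1+\log q)/q .$$

This family interpolates between the two trunks in Figure 6 of WXZY.

- At $q=p$ it is their fixed-frequency trunk. The frame has size $2p-1$, and the Pauli defect tends to zero.
- At $q=1$ it is their Sidon trunk. Here $N=p^2-p$ exceeds the dimension of every degenerate orbit, so non-degeneracy is indeed necessary for solidity.
- For a large constant $q$, the frame has quadratic size and the Pauli defect is at most $C\sqrt{(\log q)/q}+o(1)$.

Thus a constant amount of repetition among the frequency differences removes the need for a non-degenerate Hamiltonian.

### 5.2 Impact of the Hamiltonian

Bound (1) is weak for spectra with distant outliers. This includes the default Hamiltonian of WXZY, $H=\sum_{i=1}^n\sigma_z^{(i)}$ with $p=2^n$. Symmetry allows the outliers to cancel.

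**Proposition 7 (Symmetric Spectra).** *Let $p$ be even and $\lambda_i=-\lambda_{p+1-i}$. Then $P_LX\in W$ for every traceless Hermitian $X$ with*

$$\|X\|\le\tfrac14\lambda_{\lceil p/4\rceil}-Cw\lambda_1 .$$

For $H$ we have $\lambda_1=n$, and the central limit theorem gives $\lambda_{\lceil p/4\rceil}\ge c\sqrt n$. When $w\le c/\sqrt n$, the shadow therefore contains the image of an operator-norm ball of radius $c\sqrt n$. This permits frames of dimension $cp^2/\log p$. The hull of the orbit itself contains no ball of radius larger than $\sqrt n$, since $\operatorname{Tr}H^2=np$.

## 6 Conclusion and Outlook

**Geometry.** Shadows of the Pauli orbit remain solid, and nearly convex, up to quadratic dimension when their leverage is small. The worst defect has order $\sqrt\kappa$ for $\kappa\ge(\log p)^3/p$.

**Design.** The cost of a degenerate Hamiltonian depends on the trunk. On a trunk of small leverage, a slight increase in spectral radius pays for it.

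**Limitations.** The results concern representability, and give no bounds on circuit depth or training time. We have not optimized the constant in Theorem 2. Corollary 5 is a mean-square statement in $u$, and we do not construct a continuous right inverse of $P_L$. The example in Theorem 3(a) is a general frame space, so pure-state trunks might admit a better exponent.

## Appendix A. Nomenclature

In the proofs, $A$ is traceless Hermitian, with a chosen orthonormal eigenbasis.

| Symbol | Description |
|---|---|
| $a_1\ge\dots\ge a_p$ | Eigenvalues of $A$ |
| $\alpha_j$ | The gap $a_j-a_{j+1}$, for $j<p$ |
| $V_j$ | Span of the first $j$ eigenvectors |
| $V_{>\tau}$, $V_{<\tau}$ | Spectral subspaces of $A$ above and below $\tau$ |
| $r_{jk}$ | Rank of $P_{V_j}P_{F_k}$ |
| $d_{jk}$ | Rank deficiency $\min(j,k)-r_{jk}$ |
| $h_k$ | The sum $a_1+\dots+a_k$ |
| $k_*$ | $\min(k,p-k)$ |

## Appendix B. Proofs

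### B.1 Mathematical Preliminaries

We use four published results.

**(T1) Majorizing measures** (Talagrand, 2014, Theorem 2.4.1). There are sets $T_s\subset T$ with $|T_s|\le2^{2^s}$ such that, in the Frobenius distance,

$$\sup_{A\in T}\sum_{s\ge0}2^{s/2}\operatorname{dist}(A,T_s)\le C\,\mathbb E\sup_{A\in T}\langle A,G\rangle=Cw\sqrt p .$$

**(T2) Matrix concentration** (Bandeira et al., 2023, Theorem 1.2 and (1.11)). We have

$$\mathbb E\|G\|\le C\Big(\Big\|\sum_aA_a^2\Big\|^{1/2}+v(\log p)^{3/2}\Big),\qquad v^2=\sup_{\|M\|_F\le1}\sum_a|\operatorname{Tr}A_aM|^2 .$$

**(T3) Gaussian matrices** (see Aubrun and Szarek, 2017, Chapters 5 and 6). Let $Y$ be $k\times n$ with independent standard complex Gaussian entries. There is an absolute constant $C_1\ge1$ for which the following hold.

- If $n\le k$, the least singular value has mean at least $\sqrt k-C_1\sqrt n$.
- If $n\ge k$, then $\Pr(\|Y\|>C_1\sqrt n)\le2e^{-n}$.
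- Every $K$-Lipschitz function $f$ of $Y$ satisfies $\Pr(f\le\mathbb Ef-x)\le e^{-x^2/K^2}$.

**(T4) Semialgebraic dimension** (Bochnak et al., 1998). Projection does not increase the dimension of a semialgebraic set. The dimension of the set is at most that of its image plus the largest dimension of a fibre.

We also record two elementary estimates. First, $v=1$ in (T2). Moreover, $T$ contains the Frobenius ball of radius $p^{-1/2}$ in $L$, and $\mathbb E\|G\|_F\ge\sqrt{N/2}$. Hence

$$\sqrt{N/2}\le wp,\qquad w\le p^{-1/2}\,\mathbb E\|G\|\le C\sqrt{\kappa+(\log p)^3/p}. \tag{3}$$

Second, if $a$ is a median eigenvalue of $A$, then $\sum_j\alpha_j\min(j,p-j)=\|A-aI\|_1$. The median minimizes this norm, and tracelessness gives $p|a|\le\|A-aI\|_1$. Thus

$$\tfrac12\|A\|_1\le\sum_j\alpha_j\min(j,p-j)\le\|A\|_1. \tag{4}$$

### B.2 Proof of Theorem 1

**Lemma 8.** *The function $\tau\mapsto\operatorname{Tr}(AP_{e^{\tau A}F_k})$ is nondecreasing, with limit*

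$$\mu_k=\sum_j\alpha_jr_{jk}+ka_p .$$

*Consequently $\langle A,M(e^{\tau A}F)\rangle$ is nondecreasing, with limit $\mu(A,F)=\sum_kg_k\mu_k$.*

**Proof.** Let $Y$ be a $p\times k$ basis matrix of $F_k$, written in the eigenbasis of $A$. The function is half the derivative of

$$\log\det(Y^\dagger e^{2\tau A}Y)=\log\sum_{|J|=k}|\det Y_J|^2e^{2\tau a(J)},\qquad a(J)=\sum_{i\in J}a_i .$$

Here $Y_J$ consists of the rows in $J$, and the equality is the Cauchy–Binet formula. The right side is convex in $\tau$. Half its derivative tends to the largest $a(J)$ with $\det Y_J\ne0$.

Now $a(J)=\sum_j\alpha_j|J\cap[1,j]|+ka_p$. If the rows in $J$ are independent, then $|J\cap[1,j]|\le r_{jk}$. Choosing independent rows greedily from the top gives equality for all $j$. ∎

**Proof of Theorem 1.** If $X=P_LM(F)$, monotonicity gives $\langle A,X\rangle=\langle A,M(F)\rangle\le\mu(A,F)$ for all $A\in L$.

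Conversely, suppose $X\in L$ satisfies these inequalities for some $F$, and fix $\eta>0$. The sets

$$\{A\in L:\ \|A\|_F=1,\ \langle A,M(e^{\tau A}F)-X\rangle>-\eta\}$$

are open in the unit sphere, increase with $\tau$, and cover the sphere. By compactness, one of them is the whole sphere. For that $\tau$, consider the continuous field

$$\Phi(A)=P_LM(e^{\tau A}F)-X+\eta A$$

on the closed unit ball of $L$. It satisfies $\langle\Phi(A),A\rangle>0$ on the boundary, so it has a zero by Brouwer's theorem. Hence $\operatorname{dist}(X,W)\le\eta$. Since $W$ is compact and $\eta$ is arbitrary, $X\in W$. ∎

### B.3 Proof of Theorem 4

From now on, $F_k$ is spanned by the first $k$ columns of a $p\times p$ complex Gaussian matrix. Put $J_j=\{k:r_{jk}>r_{j,k-1}\}$, with $r_{j0}=0$. This set has $j$ elements, and $r_{jk}=|J_j\cap[1,k]|$.

**Lemma 9.** *Almost surely, for all $A\in L$ and all $j$ with $\alpha_j>0$, we have $2\operatorname{inv}(J_j)<N$. In that case $d_{jk}<\sqrt{N/2}$ for every $k$.*

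**Proof.** Fix $j$ and a set $J$ of size $j$. For a fixed $A$, the condition $J_j=J$ says that the columns, projected to $V_j$, have pivot set $J$. Each non-pivot column must lie in the span of the earlier pivots. This imposes one complex condition for each later pivot, so the total real codimension is $2\operatorname{inv}(J)$.

Consider the pairs of a unit $A\in L$ with $\alpha_j>0$ and an invertible matrix for which $J_j=J$. They form a semialgebraic set of dimension at most $N-1+2p^2-2\operatorname{inv}(J)$. If $2\operatorname{inv}(J)\ge N$, its projection to the matrix has measure zero by (T4). There are finitely many pairs $(j,J)$, so the first claim follows.

There are $k-r_{jk}$ non-pivots up to position $k$, and $j-r_{jk}$ pivots after it. Therefore

$$\operatorname{inv}(J_j)\ge(k-r_{jk})(j-r_{jk})=d_{jk}(d_{jk}+|j-k|), \tag{5}$$

which gives the second claim. ∎

**Proof of Theorem 4.** Choose a flag as in Lemma 9. Since $A$ and $\Lambda$ are traceless,

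$$\sum_kg_kr_{jk}=\sum_{i\in J_j}\lambda_i-j\lambda_p,\qquad\sum_kkg_k=-p\lambda_p,\qquad\sum_jj\alpha_j=-pa_p .$$

Lemma 8, condition (2) and Ky Fan's inequality now give

$$\mu(A,F)=\sum_j\alpha_j\sum_{i\in J_j}\lambda_i\ge\sum_j\alpha_j(x_1+\dots+x_j)\ge\sum_j\alpha_j\operatorname{Tr}(P_{V_j}X)=\langle A,X\rangle .$$

Theorem 1 yields $P_LX\in W$.

Now let $\Lambda=Z$ and $N\le p/2$. Take $J$ with $|J|=j$ and $2\operatorname{inv}(J)<N$, and put $d=\min(j,p/2)-|J\cap[1,p/2]|$. Then $\sum_{i\in J}\lambda_i=\min(j,p-j)-2d$.

If $d\ge1$, the count in (5) gives $d<\sqrt{N/2}$ and $|j-p/2|<p/4$. In all cases, therefore, $2d\le(6\sqrt N/p)\min(j,p-j)$. Every matrix in $\operatorname{conv}\mathcal M_Z$ has $j$-th partial eigenvalue sum at most $\min(j,p-j)$. If $6\sqrt N/p<1$, it satisfies (2) after scaling by $1-6\sqrt N/p$. Otherwise the claim is trivial. ∎

### B.4 Proof of Theorem 2

Define the loss

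$$\ell_k(A)=h_k-\mu_k=\sum_j\alpha_jd_{jk}.$$

Since $d_{jk}\le\min(j,p-j)$, estimate (4) gives $0\le\ell_k\le1$ on $T$. Its supremum over $T$ is semialgebraic in the Gaussian matrix, hence measurable.

**Lemma 10.** $\ \mathbb E\sup_{A\in T}\ell_k(A)\le Cwp/k_*$.

**Proof.** We may assume $wp\le c_0k_*$ for a small absolute constant $c_0$, since otherwise the bound is trivial. By (3), $k_*$ is then larger than any required absolute constant. Put $\Delta=\lfloor wp\rfloor$.

*Step 1: reduction to intersections.* For $j\le k$ we have $d_{jk}=\dim(V_j\cap F_k^\perp)$. For $j>k$ we have $d_{jk}=\dim(V_j^\perp\cap F_k)$. Hence

$$\ell_k(A)=\int_{a_{k+1}}^\infty\dim(V_{>\tau}\cap F_k^\perp)\,d\tau+\int_{-\infty}^{a_{k+1}}\dim(V_{<\tau}\cap F_k)\,d\tau .$$

By Lemma 9 and (3), both integrands are at most $\Delta$. Also $|a_{k+1}|\le1/k_*$ on $T$. Define

$$\mathcal J(A,E)=\int_0^\infty\min\{\Delta,\dim(V_{>\tau}\cap E^\perp)\}\,d\tau\le\|A\|_1 .$$

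Then, almost surely and for all $A\in T$,

$$\ell_k(A)\le\Delta/k_*+\mathcal J(A,F_k)+\mathcal J(-A,F_k^\perp).$$

Both $F_k$ and $F_k^\perp$ are uniformly distributed, and $T=-T$. It therefore suffices to prove

$$\mathbb E\sup_{A\in T}\mathcal J(A,E)\le Cwp/k \tag{6}$$

for a uniformly random subspace $E$ of any dimension $k\ge wp/c_0$. Write $E^\perp=\ker Y$, where $Y$ is a $k\times p$ complex Gaussian matrix.

*Step 2: one net for each intersection dimension.* Put $n=\lfloor k/(4C_1^2)\rfloor$. For small $c_0$ we have $n\ge ck$ and $n\ge\Delta$. For $A'\in T$, let $V(A')$ be spanned by its first $n$ eigenvectors. All its remaining eigenvalues are at most $1/n$.

Let $\rho\le\Delta$ be a power of two, and let $f_{\rho,A'}$ be the sum of the $\rho$ smallest singular values of $Y|_{V(A')}$. By Mirsky's inequality, this function of $Y$ is $\sqrt\rho$-Lipschitz. By (T3), its mean is at least $\rho\sqrt k/2$, and

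$$\Pr\big(f_{\rho,A'}<\rho\sqrt k/4\big)\le e^{-\rho k/16}.$$

Put $s(\rho)=\lfloor\log_2(\rho k/32)\rfloor$. These indices are distinct and nonnegative, and $|T_{s(\rho)}|\le e^{\rho k/32}$. By a union bound, outside an event of probability $Ce^{-k/32}$,

$$\|Y\|\le C_1\sqrt p,\qquad f_{\rho,A'}\ge\rho\sqrt k/4\quad\text{for all such }\rho\text{ and all }A'\in T_{s(\rho)}. \tag{7}$$

*Step 3: large intersections occur only at low thresholds.* Assume (7). Let $A\in T$ and $\tau>1/n$, and suppose $V_{>\tau}\cap\ker Y$ contains a subspace $S$ of dimension $\rho$. Let $A'$ be a nearest point to $A$ in $T_{s(\rho)}$, and put $V=V(A')$.

Since $S\subseteq\ker Y$, we have $P_S\preceq I-Y^\dagger Y/\|Y\|^2$. Compress this inequality to $V$. The left side has rank at most $\rho$, so its trace is at most the sum of the $\rho$ largest eigenvalues of the right side. By Cauchy–Schwarz,

$$\operatorname{Tr}(P_VP_S)\le\rho-\frac{f_{\rho,A'}^2}{\rho\|Y\|^2},\qquad\text{so}\qquad\|P_{V^\perp}P_S\|_F^2\ge\frac{\rho k}{16C_1^2p}.$$

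Let $(a_i,v_i)$ and $(a'_l,v'_l)$ be the eigenpairs of $A$ and $A'$. As in the Davis–Kahan argument,

$$\|A-A'\|_F^2=\sum_{i,l}(a_i-a'_l)^2|v_i^\dagger v'_l|^2\ge(\tau-1/n)^2\|P_{V^\perp}P_S\|_F^2 ,$$

where we kept the terms with $a_i>\tau$ and $l>n$. Therefore

$$\tau\le\tau_\rho:=\frac1n+4C_1\sqrt{\frac p{\rho k}}\,\operatorname{dist}(A,T_{s(\rho)}).$$

*Step 4: summation.* A nonnegative integer is at most the sum of the powers of two not exceeding it. Using $\sqrt{\rho k}\le8\cdot2^{s(\rho)/2}$ and (T1), we obtain

$$\mathcal J(A,E)\le\sum_\rho\rho\,\tau_\rho\le\frac{2\Delta}n+\frac{C\sqrt p}{k}\sum_\rho2^{s(\rho)/2}\operatorname{dist}(A,T_{s(\rho)})\le\frac{Cwp}k .$$

The failure of (7) contributes at most $Ce^{-k/32}\le Cwp/k$ to the expectation, because $wp\ge1/\sqrt2$. This proves (6). ∎

**Proof of Theorem 2.** The support function of the orbit is

$$h(A)=\sum_kg_kh_k=\sum_j\alpha_j(\lambda_1+\dots+\lambda_j).$$

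The partial sums of $\Lambda$ are concave in $j$, vanish at $0$ and $p$, and have maximum $\|\Lambda\|_1/2$. They are thus at least $\|\Lambda\|_1\min(j,p-j)/(2p)$. By (4),

$$h(A)\ge\|\Lambda\|_1\|A\|_1/(4p).$$

By Lemma 10 and linearity of expectation, some flag satisfies

$$\sum_kg_k\sup_T\ell_k\le\delta:=C\sum_kg_k\min\{1,wp/k_*\}.$$

Put $\varepsilon=4p\delta/\|\Lambda\|_1$. We may assume $\varepsilon<1$. For all $A\in L$ and $X\in\operatorname{conv}\mathcal M_\Lambda$,

$$\mu(A,F)\ge h(A)-\delta\|A\|_1\ge(1-\varepsilon)h(A)\ge\langle A,(1-\varepsilon)X\rangle .$$

Theorem 1 and (3) now give (1).

For $Z$, the only nonzero gap is $g_{p/2}=2$. For equally spaced spectra, use $\int_0^1\min(1,w/x)\,dx=w(1+\log(1/w))$. ∎

### B.5 Proof of Theorem 3

**(a)** Put $b=(p-j)/2\ge p/4$ and $k=\lfloor b/j\rfloor$. Let

$$X=\operatorname{diag}(I_b,0_j,-I_b)\in\operatorname{conv}\mathcal M_Z .$$

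Choose $k$ disjoint diagonal blocks of size $j$ inside the first block. For a traceless Hermitian $j\times j$ matrix $Q$, let $\widetilde Q$ equal $Q$ on these blocks and on the middle block, and zero elsewhere.

Let $L$ be spanned by $X$ and all the $\widetilde Q$, so that $N=j^2$. The matrix $X$ is orthogonal to every $\widetilde Q$. The squares of an orthonormal basis of the matrices $Q$ sum to $(j-1/j)I_j$. Hence

$$\kappa p\le\frac1{2b}+\frac{j-1/j}{k+1}\le\frac{j^2}b\le\frac{4j^2}p .$$

Suppose $M\in\mathcal M_Z$ and $P_LM=(1-\varepsilon)X$. Label its three main blocks by $+,0,-$. Pairing with $X$ gives

$$\operatorname{Tr}(I-M_{++})+\operatorname{Tr}(I+M_{--})=2b\varepsilon\le\varepsilon p. \tag{8}$$

Both matrices in (8) are positive semidefinite. Since $\operatorname{Tr}M=0$, it follows that $|\operatorname{Tr}M_{00}|\le\varepsilon p$.

Let $M_1,\dots,M_k$ be the chosen blocks of $M_{++}$. Pairing with all $\widetilde Q$ shows that, for some real $z$,

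$$M_{00}=zI+\sum_i(I-M_i).$$

The sum has trace norm at most $\varepsilon p$. Hence $j|z|\le2\varepsilon p$ and $\|M_{00}\|_1\le3\varepsilon p$.

Finally, $M^2=I$ gives

$$\|M_{0\pm}\|_F^2\le\operatorname{Tr}(I-M_{\pm\pm}^2)\le2\operatorname{Tr}(I\mp M_{\pm\pm}).$$

Using $\|M_{00}\|\le1$ and (8), we conclude that

$$j=\|M_{00}\|_F^2+\|M_{0+}\|_F^2+\|M_{0-}\|_F^2\le5\varepsilon p .$$

**(b)** Fix a unit vector $e$. Let $L$ consist of the traceless parts of $ex^\dagger+xe^\dagger$, for $x\in\mathbb C^p$. Its dimension is $2p-1$. For traceless Hermitian $M$, the projection $P_LM$ determines $Me$.

A solid shadow would contain $s(ee^\dagger-I/p)$ for all small $s$. Then $s(1-1/p)$ would be an eigenvalue of $\Lambda$ for all small $s$, which is impossible. ∎

### B.6 Proofs of the Applications

**Proof of Corollary 5.** The first inequality is an inclusion of model classes. For the second, let $X(u)$ be continuous, traceless and Hermitian with $\|X(u)\|\le(1-\varepsilon)R$. Fix $\eta>0$.

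By compactness and inner regularity, there are finitely many disjoint nonempty compact sets $S_i\subset K_1$, of total measure at least $1-\eta$, on each of which $X$ varies by at most $\eta$ in operator norm. Pick $u_i\in S_i$. By the definition of the defect, there are Hermitian $H_i$ with

$$P_L(e^{\mathrm iH_i}RZe^{-\mathrm iH_i})=P_LX(u_i).$$

Choose continuous real functions $\chi_i$ equal to $1$ on $S_i$ and $0$ on the other sets. Put $B(u)=\exp(\mathrm i\sum_i\chi_i(u)H_i)$. The two outputs differ by at most $\eta$ on $\bigcup_iS_i$, and by at most $2R$ elsewhere. Letting $\eta\to0$ proves the inequality.

The last claim follows from $\mathcal E_{\rm free}(\|\Lambda\|)\le\mathcal E(\Lambda)$. ∎

**Proof of Proposition 6.** Distinct exponentials are linearly independent on $[0,1]$. The complexification of $L$ therefore has the orthogonal basis

$$E_\xi=\sum_{\omega_i-\omega_j=\xi}e_ie_j^\dagger ,$$

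indexed by the nonzero differences $\xi$. Here $\|E_\xi\|_F^2=\operatorname{mult}(\xi)$.

The sum $\sum_aA_aA_a^\dagger$ is the same for every complex orthonormal basis. Moreover, $E_\xi E_\xi^\dagger$ is the diagonal projection onto those $i$ for which $\omega_i-\xi$ is a frequency. This proves the formula for $\kappa$.

In the example, the difference of the frequencies indexed by $(l,m)$ and $(l',m')$ has multiplicity at least $q-|m-m'|$. For each of the $p/q$ values of $l'$, the reciprocals sum over $m'$ to at most $2(1+\log q)$. This bounds $\kappa$. With $b=p/q$, the number of distinct differences is

$$N+1=(2q-1)(b^2-b+1)\ge\tfrac32q\cdot\tfrac34b^2\ge p^2/q .\qquad∎$$

**Proof of Proposition 7.** Put $m=p/2$ and $\psi_k=\mu_k+\mu_{p-k}$ for $k\le m$. By Lemma 8 and tracelessness,

$$\psi_k=\sum_j\alpha_j(r_{jk}+r_{j,p-k}-j).$$

For $j\le m$ we have $r_{j,p-k}\ge r_{jm}=j-d_{jm}$. For $j>m$ we have $r_{jk}\ge r_{jm}-(m-k)=k-d_{jm}$ and $r_{j,p-k}\ge j-k$. In both cases the bracket is at least $-d_{jm}$. Hence $\psi_k\ge-\ell_m$.

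For $p/4\le k\le m$, estimate (4) also gives

$$\psi_k=\sum_j\alpha_j\min(j,k,p-j)-\ell_k-\ell_{p-k}\ge\tfrac14\|A\|_1-\ell_k-\ell_{p-k}.$$

By symmetry, $\mu=\sum_{k<m}g_k\psi_k+\tfrac12g_m\psi_m$. These coefficients sum to $\lambda_1$, and those with $k\ge p/4$ sum to $\lambda_{\lceil p/4\rceil}$. Use the first bound for $k<p/4$ and the second for $k\ge p/4$.

Every loss that appears has index between $p/4$ and $3p/4$, so its expected supremum on $T$ is at most $Cw$ by Lemma 10. Some flag therefore satisfies

$$\mu(A,F)\ge\big(\tfrac14\lambda_{\lceil p/4\rceil}-Cw\lambda_1\big)\|A\|_1\qquad\text{for all }A\in L .$$

Since $\langle A,X\rangle\le\|X\|\,\|A\|_1$, Theorem 1 completes the proof. ∎

## References

M. F. Atiyah. Convexity and commuting Hamiltonians. *Bulletin of the London Mathematical Society*, 14, 1982.

Y.-H. Au-Yeung and N.-K. Tsing. An extension of the Hausdorff–Toeplitz theorem on the numerical range. *Proceedings of the American Mathematical Society*, 89, 1983.

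G. Aubrun and S. J. Szarek. *Alice and Bob Meet Banach*. American Mathematical Society, 2017.

A. S. Bandeira, M. T. Boedihardjo, and R. van Handel. Matrix concentration inequalities and free probability. *Inventiones Mathematicae*, 234, 2023.

A. Barvinok and M. Rudelson. When a system of real quadratic equations has a solution. *Advances in Mathematics*, 403, 2022.

I. Bashir, Y. Wang, M. Huang, K. Li, and Q. Qin. Observable-level expressivity in fixed-readout quantum neural networks. arXiv:2611.30175, 2026.

J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

J.-P. Bourguignon, P. Li, and S.-T. Yau. Upper bound for the first eigenvalue of algebraic submanifolds. *Commentarii Mathematici Helvetici*, 69, 1994.

S. Daftuar and P. Hayden. Quantum state transformations and the Schubert calculus. *Annals of Physics*, 315, 2005.

V. Georgoulas, J. W. Robbin, and D. A. Salamon. *The Moment-Weight Inequality and the Hilbert–Mumford Criterion*. Springer, 2021.

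Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. In *Geometric Aspects of Functional Analysis*. Springer, 1988.

P. R. Halmos. Normal dilations and extensions of operators. *Summa Brasiliensis Mathematicae*, 2, 1950.

J. Hersch. Quatre propriétés isopérimétriques de membranes sphériques homogènes. *Comptes Rendus de l'Académie des Sciences*, 270, 1970.

A. Horn. Doubly stochastic matrices and the diagonal of a rotation matrix. *American Journal of Mathematics*, 76, 1954.

G. Kempf and L. Ness. The length of vectors in representation spaces. In *Algebraic Geometry*. Springer, 1979.

P.-S. Lau, T.-W. Ng, and N.-K. Tsing. The star-shapedness of a generalized numerical range. arXiv:1608.06094, 2016.

P.-S. Lau, C.-K. Li, Y.-T. Poon, and N.-S. Sze. Convexity and star-shapedness of matricial range. *Journal of Functional Analysis*, 275, 2018.

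L. Lu, P. Jin, G. Pang, Z. Zhang, and G. E. Karniadakis. Learning nonlinear operators via DeepONet based on the universal approximation theorem of operators. *Nature Machine Intelligence*, 3, 2021.

M. Talagrand. *Upper and Lower Bounds for Stochastic Processes*. Springer, 2014.

R. Wang, Z. Xia, X. Zhong, and J. Yan (WXZY). Quantum neural operators: Implicit quadratic frame and expressivity advantages with adaptive frequency strategy. Manuscript.

R. Westwick. A theorem on numerical range. *Linear and Multilinear Algebra*, 2, 1975.
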